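# The Logic of Future SDSI Certificates over Infinitely Many Keys Is as Hard as True Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and van der Meyden's Logic of Local Name Containment describes what SDSI's local names denote once a set of certificates has been issued. It has a simple complete axiomatization and an NP-complete satisfiability problem. This paper asks what happens when the logic can also say that a formula will stay true whatever further certificates are issued. Working without global names, we show that the answer depends on the supply of keys. With finitely many keys the extended logic is decidable, and it is PSPACE-complete if there are infinitely many local names. With infinitely many keys, validity is many-one equivalent to true first-order arithmetic, so there is no recursively enumerable axiomatization. The lower bound needs only one local name, although the language has no variables and certificates are never revoked.

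## 1 Introduction

In SDSI, the public-key infrastructure of Rivest and Lampson [RL96], each key has its own name space and fills it by signing certificates. A certificate may refer to other name spaces. A department can bind its name `readers` to the expression `university's staff`, and the meaning of `readers` then depends on what the university signs. It depends as well on what the university signs next year. The author of a policy therefore cares about certificates that do not yet exist.

Following Abadi [Aba98], Halpern and van der Meyden [HM01] gave a logic for SDSI names, the Logic of Local Name Containment (LLNC). Its worlds record the certificates issued so far. In their analysis of name resolution they order worlds by inclusion, and prove that a key bound to a name in one world is bound to it in all larger worlds. They observe that the larger worlds are the ones that a principal with partial information considers possible, and mention that this could be given a Kripke semantics.

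The order does not appear in their language, however. We add it, by letting $\Box\varphi$ mean that $\varphi$ holds in the present world and all larger ones, and ask whether the resulting logic can still be axiomatized and decided. There is reason to expect so. Names only gain members, a formula mentions finitely many expressions, and there are no variables with which to follow a key from one world to another. Our results, all for the logic without global names, are these.

- If there are finitely many keys, the logic is decidable. If there are also infinitely many local names, it is PSPACE-complete, and every formula is equivalent to one without nested modalities.
- If there are infinitely many keys, satisfiability remains NP-complete for formulas that only assert the existence of larger worlds.
- For the full language over infinitely many keys, validity is equivalent to true arithmetic, even with a single local name. Each additional level of nesting adds expressive power. There is also a fixed formula for which it is undecidable whether a given set of certificates satisfies it.

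The closest work in security is that of Li, Mitchell and Winsborough [LMW05]. For languages that include SDSI's linked names, they decide whether a containment holds in all policies reachable under given restrictions. This is a question with one modality. Sistla and Zhou [SZ08] take the analysis of evolving policies further. The consequences of a fixed set of certificates are well understood through pushdown systems [JR04] and first-order logic [LM06]. Becker, Russo and Sultana [BRS12] axiomatize a modality for submitting a *specified* set of credentials. Ours quantifies over that set, as arbitrary public announcement logic [BBD+08] quantifies over announcements. That logic is undecidable [FD08], by an argument that uses the knowledge of several agents.

The closest work in logic is that of Hamkins and Wołoszyn [HW20], who interpret true arithmetic in the modal theory of finite graphs under extension; see [Woł26] for groups. Their language has first-order quantifiers, with variables that keep their values across modalities. Doing without these is the main difficulty here. We store a number in the set of futures that a world leaves open, and we compare numbers by asking whether one certificate would be harmless in two different futures.

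Section 2 recalls LLNC. Section 3 adds the modality and treats existential formulas. Sections 4 and 5 deal with finitely and infinitely many keys, and Section 6 lists some remaining questions. Most proofs are in the appendix.

## 2 SDSI's Name Spaces and LLNC

Fix nonempty, disjoint, effectively enumerated sets $K$ of *keys* and $N$ of *local names*. As in the treatment of SPKI in [HM03], we omit global names.

An *expression* is a nonempty word over $K\cup N$. We write $pq$ for SDSI's "$p$'s $q$", which is associative. The *atoms* of LLNC are $p\mapsto q$, read "$p$ contains $q$", and $x\ \mathit{cert}\ \psi$, where $x$ is a key and $\psi$ an LLNC formula. Formulas are Boolean combinations of atoms.

A *certificate* is an atom $x\ \mathit{cert}\ \psi$, and a *world* is a finite set of certificates. Only the *bindings* $x\ \mathit{cert}\ (n\mapsto p)$ with $n\in N$ affect the meaning of names. We write such a binding as $\langle x,n,p\rangle$.

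An *assignment* is a function $l:K\times N\to\mathcal P(K)$. Assignments are ordered by pointwise inclusion. Relative to $l$ and a current principal $k$, each expression denotes a set of keys:

$$[\![x]\!]_{l,k}=\{x\},\qquad [\![n]\!]_{l,k}=l(k,n),\qquad [\![pq]\!]_{l,k}=\bigcup_{y\in[\![p]\!]_{l,k}}[\![q]\!]_{l,y}.$$

Denotations are monotone in $l$. The assignment $l$ is *consistent* with $w$ if $l(x,n)\supseteq[\![p]\!]_{l,x}$ for all $\langle x,n,p\rangle\in w$. The consistent assignments include the largest assignment and are closed under intersection. Hence there is a least one, $l_w$. It grows with $w$, and can be computed in polynomial time by fixpoint iteration.

We use the *closed semantics* of [HM01]:

- $w,k\models p\mapsto q$ iff $[\![p]\!]_{l_w,k}\supseteq[\![q]\!]_{l_w,k}$;
- $w,k\models x\ \mathit{cert}\ \psi$ iff that certificate is in $w$.

An expression is *rooted* if it begins with a key. Its denotation does not depend on $k$, and we write it as $[\![p]\!]_l$, or as $[\![p]\!]_w$ when $l=l_w$. We likewise write $w\models\varphi$ when $k$ is irrelevant. We abbreviate $(p\mapsto q)\wedge(q\mapsto p)$ as $p\approx q$. We write $\mathit{ne}(p)$ for $px\mapsto x$, where $x$ is any key; this says that $p$ is nonempty.

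## 3 The Logic of Future Certificates

### 3.1 Syntax and Semantics

The language $\mathrm{LLNC}^\Box$ is obtained by closing the atoms of LLNC under Boolean connectives and $\Box$. Modalities do not occur inside certificates. We put

$$w,k\models\Box\varphi\quad\text{iff}\quad w',k\models\varphi\text{ for all worlds }w'\supseteq w,$$

and write $\Diamond$ for $\neg\Box\neg$. A world $w'\supseteq w$ is an *extension* of $w$. A formula is *valid* if it holds for all $w$ and $k$. Its *depth* is the depth to which modalities are nested in it.

For example, $\Box(p\mapsto q)$ says that the certificates already issued guarantee the containment. The formula $\Diamond(\psi\wedge\Box\chi)$ says that we can bring about $\psi$ while making $\chi$ an invariant. The formula $\Box(\psi\Rightarrow\Diamond(\psi\wedge\chi))$ says that, in any future satisfying $\psi$, the goal $\chi$ can still be achieved together with $\psi$. The equivalence of parts 2 and 3 of [HM01, Theorem 4.1] is the validity of $(p\mapsto x)\Leftrightarrow\Box(p\mapsto x)$ for keys $x$.

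If $\Diamond\varphi$ holds in an extension of $w$, it holds in $w$. We shall often need a partial converse.

**Lemma 3.1.** *Let $\psi$ be a Boolean combination of containments between rooted expressions. Let $\Delta$ be a finite set of certificates such that every assignment satisfying $\psi$ is consistent with $\Delta$. If $w\models\Diamond\psi$, then $w\cup\Delta\models\Diamond\psi$.*

**Proof.** If $u\supseteq w$ satisfies $\psi$, then $l_u$ is consistent with $u\cup\Delta$. Hence $l_{u\cup\Delta}=l_u$. ∎

### 3.2 Existential Formulas

A formula is *existential* if it is built from LLNC formulas using $\wedge$, $\vee$ and $\Diamond$. Such formulas describe possible sequences, or trees, of future states. They are no harder than LLNC itself.

**Theorem 3.2.** *Let $K$ be infinite. For existential $\varphi$, it is NP-complete to decide whether $w,k\models\varphi$, given $w$, $k$ and $\varphi$. It is also NP-complete to decide whether $\varphi$ is satisfiable.*

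### 3.3 New Keys

A world can treat each key that it mentions in a special way. It can act on other keys only through the expressions that contain them. The next lemma makes this precise by giving each new key $y$ a set $T(y)$ of expressions that stand in for it.

Given a set $\mathcal M$ of worlds and rooted expressions $p$ and $q$, write $p\succeq q$ if $p\mapsto q$ holds in every world of $\mathcal M$.

**Lemma 3.3.** *Let $\mathcal M$ be a set of extensions of $w$, and let $O\subseteq K$ contain the keys occurring in $w$. For each key $x$, let $T(x)$ be a set of rooted expressions that are nonempty in every world of $\mathcal M$, with $T(x)=\{x\}$ for $x\in O$. Let $\Gamma$ be a finite set of bindings $\langle x,n,y\rangle$ with $y\in K$, each satisfying*

$$\text{for all }p\in T(x)\text{ there is }q\in T(y)\text{ with }pn\succeq q.\tag{1}$$

*If $x\in O$ and $y\in[\![xn]\!]_{w\cup\Gamma}$, then $xn\succeq q$ for some $q\in T(y)$.*

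Note that a single $q$ serves for all the worlds in $\mathcal M$.

**Example 3.4.** Let $n$, $n'$ and $n''$ be distinct local names, and consider

$$kn\approx k\ \wedge\ \neg\mathit{ne}(kn')\ \wedge\ \Box\big((k\mapsto kn)\vee\mathit{ne}(kn')\big).$$

This says that $kn'$ is an alarm, now silent, that will sound if any key other than $k$ joins $kn$. If $K$ is finite, the formula holds in the world consisting of $\langle k,n,k\rangle$, $\langle k,n',nn''\rangle$, and $\langle y,n'',y\rangle$ for all $y\ne k$.

If $K$ is infinite, it is unsatisfiable. Suppose that $w$ satisfies the first two conjuncts, and choose $y\neq k$ not occurring in $w$. Apply Lemma 3.3 with $\mathcal M=\{w\}$, $O=K\setminus\{y\}$, $T(y)=\{k\}$ and $\Gamma=\{\langle k,n,y\rangle\}$. It shows that $kn'$ is still empty in $w\cup\Gamma$. ∎

An LLNC formula has the same satisfiability status over an infinite set of keys as over a sufficiently large finite one [HM01, Proposition 3.3]. The example shows that for $\mathrm{LLNC}^\Box$ the two cases must be treated separately.

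## 4 Finitely Many Keys

When $K$ is finite, every key can be marked with a local name of its own. Bindings can then enforce any Horn clause about which keys belong to which names. As a result, what matters about a world is the intersection-closed family of states that it leaves possible, and an extension can shrink this family at will.

**Theorem 4.1.** *Let $K$ be finite. Then validity in $\mathrm{LLNC}^\Box$ is decidable. If $N$ is infinite, validity is PSPACE-complete, and every formula is equivalent to one of depth at most one.*

For infinite $N$ the space used is polynomial in $|\varphi|+|K|$. The bound is thus useful for a closed community of principals, but not when $K$ is the set of all cryptographic keys of some length.

## 5 Infinitely Many Keys

*True arithmetic* is the set of first-order sentences true in the positive integers with addition and multiplication. Our main result is the following.

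**Theorem 5.1.** *Let $K$ be infinite and $N$ nonempty. The set of valid formulas of $\mathrm{LLNC}^\Box$ is many-one equivalent to true arithmetic. Hardness holds for formulas that mention one local name and do not use* cert. *In particular, there is no sound and complete recursively enumerable axiomatization.*

Robinson [Rob49] proved that addition and multiplication of positive integers are first-order definable from successor and divisibility. Successor is definable from $\le$. It therefore suffices to translate sentences about $\le$ and divisibility.

There are two obstacles. First, the language has nothing that holds a value. Second, a modality ranges over all extensions, including those that tamper with values stored earlier or obstruct the storing of later ones. Our tests must be correct in those worlds too.

### 5.1 Registers

Fix a local name $a$ and a number $m$ of variables. We use *registers* $1,\dots,m$ for the variables, and three auxiliary registers $0$, $\mathsf L$ and $\mathsf D$.

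Reserve distinct keys $k_A,k_B,k_C,t,s_1,\dots,s_4$, and a further key $f_i$ for each register $i$. A key is *fresh* for a world if it is not reserved and does not occur in that world. Write $A$, $B$ and $C$ for the expressions $k_Aa$, $k_Ba$ and $k_Ca$. Define

$$
\begin{aligned}
\mathit{Off}&=\textstyle\bigwedge_j\neg\mathit{ne}(f_ja),\\
\mathit{On}_i&=(f_ia\mapsto f_i)\wedge\textstyle\bigwedge_{j\ne i}\neg\mathit{ne}(f_ja),\\
\mathit{Mode}_i&=\mathit{On}_i\wedge\mathit{ne}(C)\wedge(Ca\mapsto C)\wedge(A\mapsto C)\wedge\neg(B\mapsto t)\wedge E_i.
\end{aligned}
$$

Here $E_{\mathsf L}$ is $B\mapsto Ba$, $E_{\mathsf D}$ is $A\mapsto B$, and $E_i$ is *true* for the other registers.

The formulas $\mathit{On}_i$ give the registers mutually exclusive futures. The conjuncts about $C$ ensure that $Aa^r$ is nonempty for all $r\ge0$, since $Aa^r$ contains $Ca^r$, which contains $C$. The key $t$ must be kept out of $B$.

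The *content* of register $i$ in $w$ is

$$V_i(w)=\{r\ge1: w\models\Diamond(\mathit{Mode}_i\wedge(B\mapsto Aa^r))\}.$$

Contents can only shrink as $w$ grows. Two of them have closure properties in every world.

- $V_{\mathsf L}(w)$ is upward closed. If $B$ contains both $Ba$ and $Aa^r$, it contains $Aa^{r+1}$.
- $V_{\mathsf D}(w)$ is closed under positive multiples. Suppose that $A$ contains $B$ and that $B$ contains $Aa^r$ and $Aa^{hr}$. Then $B$ contains $Ba^r$, and hence $Aa^{(h+1)r}$.

### 5.2 Comparing Registers

A formula cannot quantify over the exponent $r$. It can, however, ask for certificates that guarantee

$$\mathit{Link}=\Box\big((Aa\mapsto A)\Rightarrow(B\mapsto Aa)\big).$$

Binding $B$ to $Aa^r$, for any $r\ge1$, has this effect. (Hamkins and Wołoszyn [HW20, Theorem 2] similarly obtain paths of unbounded length from a closure condition under $\Box$.) A world might instead guarantee $\mathit{Link}$ by placing particular keys in $A$ and watching what happens to them. We exclude this with

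$$\mathit{Free}=\bigwedge_{b=1,2}\Diamond(\mathit{Off}\wedge A\approx s_b\wedge B\approx s_b\wedge s_ba\approx s_b).$$

Now put

$$\mathit{Meet}(i,j)=\Diamond(\mathit{Free}\wedge\mathit{Link}\wedge\Diamond\mathit{Mode}_i\wedge\Diamond\mathit{Mode}_j).$$

The next proposition is the central step. It makes no assumption about the world.

**Proposition 5.2.** *For all worlds $w$ and registers $i,j$, we have $w\models\mathit{Meet}(i,j)$ iff $w\models\mathit{Free}$ and $V_i(w)\cap V_j(w)\ne\emptyset$.*

### 5.3 Writing to a Register

We next need a single formula ensuring that *any* number can still be stored in register $i$. Let

$$\mathit{Probe}=\neg\mathit{ne}(ta)\wedge\bigwedge_{X\in\{A,B,C\}}\big((Xa\mapsto X)\wedge(Xa\mapsto t)\big),$$

$$\mathit{Ready}_i=\bigwedge_{b=0,1}\Diamond(\mathit{On}_i\wedge\mathit{Probe}\wedge A\approx s_{1+b}\wedge B\approx s_{2+b}\wedge C\approx s_{3+b}).$$

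In each of these two futures, paths of every positive length lead from $A$, $B$ and $C$ to $t$. Any binding that could react to such paths has therefore already reacted, and has done no harm.

For $r\ge1$, define

$$U_{\mathsf L}(r)=\{r,r+1,\dots\},\qquad U_{\mathsf D}(r)=\{r,2r,\dots\},\qquad U_i(r)=\{r\}\quad(0\le i\le m).$$

**Proposition 5.3.** *If $w\models\mathit{Ready}_i$ and $r\ge1$, one can compute an extension $w'$ of $w$ such that*

*(a) $V_i(w')=U_i(r)$;*

*(b) $V_j(w')=V_j(w)$ for $j\ne i$;*

*(c) each of $\mathit{Free}$ and $\mathit{Ready}_j$, $j\ne i$, holds in $w'$ if it holds in $w$.*

We call this *writing $r$ to register $i$*.

### 5.4 Expressing Arithmetic

For $1\le i,j\le m$, define

$$
\begin{aligned}
\mathit{Base}&=\mathit{Free}\wedge\mathit{Ready}_0\wedge\mathit{Ready}_{\mathsf L}\wedge\mathit{Ready}_{\mathsf D},\\
\mathit{One}_i&=\mathit{Meet}(i,i)\wedge\neg\Diamond\big(\mathit{Meet}(i,0)\wedge\mathit{Meet}(i,\mathsf L)\wedge\neg\mathit{Meet}(0,\mathsf L)\big),\\
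\mathit{Leq}(i,j)&=\Box\big(\mathit{Meet}(i,\mathsf L)\wedge\mathit{Meet}(j,j)\Rightarrow\mathit{Meet}(j,\mathsf L)\big),\\
\mathit{Div}(i,j)&=\Box\big(\mathit{Meet}(i,\mathsf D)\wedge\mathit{Meet}(j,j)\Rightarrow\mathit{Meet}(j,\mathsf D)\big).
\end{aligned}
$$

**Proposition 5.4.** *Suppose that $w\models\mathit{Base}$.*

*(a) $w\models\mathit{One}_i$ iff $V_i(w)$ is a singleton.*

*(b) If $V_i(w)=\{r\}$ and $V_j(w)=\{r'\}$, then $w\models\mathit{Leq}(i,j)$ iff $r\le r'$, and $w\models\mathit{Div}(i,j)$ iff $r$ divides $r'$.*

A singleton cannot shrink and remain a singleton. Thus $\mathit{One}_i$ protects a stored value, while $\mathit{Ready}_i$ protects an unused register. Each first-order quantifier can now be replaced by a modality restricted to the worlds that satisfy these conditions. The appendix gives the translation, which proves Theorem 5.1 and also yields the following.

**Corollary 5.5.** *Let $K$ be infinite.*

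*(a) For every arithmetical set $S$ of positive integers, there are a formula $\varphi$ and a computable sequence of worlds $w_1,w_2,\dots$ such that $w_r\models\varphi$ iff $r\in S$.*

*(b) For every $d$, some formula of depth $d+1$ is not equivalent to any formula of depth at most $d$.*

The lower bound does not come from the use of least assignments. The *open semantics* of [HM01] allows any assignment consistent with the world. Suppose that $\Box$ ranges over all extensions $w'$ together with all assignments consistent with $w'$.

In our translation, a modality is applied either to a Boolean combination $\psi$ of rooted containments or to a Boolean combination of formulas that begin with a modality. The open and closed semantics have the same satisfiable LLNC formulas [HM01, Theorem 3.5]. Applying this to $\psi\wedge\bigwedge w$ shows that the two readings agree on $\Diamond\psi$ at $w$. By induction they agree on the whole translation, so validity under this reading is also hard for true arithmetic.

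## 6 Conclusions

Over infinitely many keys, adding a modality for future certificates takes LLNC from NP to true arithmetic. Linked names alone are responsible: the proof uses no thresholds, intersections or revocation. In LLNC, the size of $K$ affects only the choice of axioms. In the extended logic it decides whether an effective axiomatization exists. For automated analysis, Theorems 3.2 and 4.1 give two safe options: avoid alternating the modalities, or fix a finite set of keys.

We do not know the least depth at which validity becomes undecidable. In particular, we have not settled depth one, where $\Box\varphi$ can be read as saying that a principal holding the certificates in $w$ knows $\varphi$. We have also left aside global names. In [HM01] these may denote infinite sets, so our arithmetical upper bound does not apply to them as it stands.

## A Proofs

Each result is recalled before its proof.

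**Theorem 3.2.** *For infinite $K$, truth in a given world and satisfiability are NP-complete for existential formulas.*

**Proof.** For hardness, replace the variables of a propositional formula by atoms $x_ia\mapsto x_i$, with distinct keys $x_i$ and a local name $a$. Call the result $\psi$. The original formula is satisfiable iff $\psi$ is, iff $\emptyset\models\Diamond\psi$.

A formula $\varphi$ is satisfiable iff $\emptyset,k\models\Diamond\varphi$ for some $k$. By symmetry, we need only try the keys in $\varphi$ and one other. It remains to show that truth in a given world is in NP.

Suppose that $w,k\models\varphi$. Choosing true disjuncts and witnesses for diamonds gives a tree with at most $|\varphi|$ nodes $v$, labelled by worlds $w_v$. The root is labelled $w$, and labels increase along branches. It suffices to replace the other labels by extensions of $w$ of polynomial size that still increase along branches and satisfy the same atoms of $\varphi$. Such a tree can be guessed and checked in polynomial time.

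Let $K_0$ consist of $k$ and the keys in $w$ or $\varphi$. Let $P$ consist of the nonempty prefixes of the following rooted expressions:

- the keys in $K_0$;
- $kp$ and $kq$, for each atom $p\mapsto q$ of $\varphi$;
- $xn$ and $xp$, for each binding $\langle x,n,p\rangle$ that is in $w$ or is an atom of $\varphi$.

Let $\mathcal S$ be the family of nonempty sets of the form $[\![p]\!]_{w_v}$, where $p\in P$ and $v$ is a node. It has polynomially many members. Choose an injection $\iota:\mathcal S\to K$ with $\iota\{x\}=x$ for $x\in K_0$. For $S\in\mathcal S$ and $n$ occurring in $w$ or $\varphi$, put

$$l_v(\iota S,n)=\Big\{\iota S' : S'\in\mathcal S,\ S'\subseteq\bigcup_{x\in S}l_{w_v}(x,n)\Big\},$$

and let all other values of $l_v$ be empty. These assignments increase along branches. We claim that, for $p\in P$,

$$[\![p]\!]_{l_v}=\{\iota S: S\in\mathcal S,\ S\subseteq[\![p]\!]_{w_v}\}.$$

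We use induction on the length of $p$. The case of a single key is clear. For $pn$, the inclusion from left to right follows from the definition of $l_v$. For the reverse inclusion, if $[\![p]\!]_{w_v}$ is nonempty, pass through the key $\iota[\![p]\!]_{w_v}$; otherwise both sides are empty. For $px$ with $x$ a key, both sides are $\{x\}$ if $[\![p]\!]_{w_v}$ is nonempty, and both are empty otherwise.

Each nonempty $[\![p]\!]_{w_v}$ belongs to $\mathcal S$, so the claim implies that $l_v$ and $l_{w_v}$ satisfy the same containments between members of $P$. Let $Z_v$ be the set of certificates in $w_v$ that are atoms of $\varphi$. Then $l_v$ is consistent with $w\cup Z_v$.

We now use the padding device from the proof of [HM01, Theorem 3.5]. The new label of $v$ is

$$w\cup Z_v\cup\{\langle x,n,y^{|\varphi|+1}\rangle:y\in l_v(x,n)\}.$$

Its least assignment is $l_v$. The padded bindings are too long to be atoms of $\varphi$, so all atoms keep their truth values. ∎

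**Lemma 3.3.** *Under the stated hypotheses on $\mathcal M$, $O$, $T$ and $\Gamma$, if $x\in O$ and $y\in[\![xn]\!]_{w\cup\Gamma}$, then $xn\succeq q$ for some $q\in T(y)$.*

**Proof.** For all $x$ and $n$, let $l(x,n)$ be the set of keys $y$ that satisfy (1). We show by induction that, for every expression $e$ whose keys lie in $O$,

$$y\in[\![e]\!]_{l,x}\text{ and }p\in T(x)\quad\text{imply}\quad pe\succeq q\text{ for some }q\in T(y).$$

If $e$ is a local name, this is the definition of $l$. If $e$ is a key, then $y=e$ and $T(y)=\{e\}$, and $pe\succeq e$ because $p$ is nonempty throughout $\mathcal M$.

If $e=e_1e_2$, choose $z\in[\![e_1]\!]_{l,x}$ with $y\in[\![e_2]\!]_{l,z}$. By induction there are $p'\in T(z)$ and $q\in T(y)$ with $pe_1\succeq p'$ and $p'e_2\succeq q$. Then $pe_1e_2\succeq p'e_2\succeq q$.

Now let $\langle x,n,e\rangle\in w$ and $y\in[\![e]\!]_{l,x}$. We have $T(x)=\{x\}$, so $xe\succeq q$ for some $q\in T(y)$. Every world in $\mathcal M$ contains the binding, so $xn\succeq xe$. Hence $y\in l(x,n)$.

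Thus $l$ is consistent with $w$, and it is consistent with $\Gamma$ by hypothesis. So $l_{w\cup\Gamma}\le l$, which gives the result. ∎

**Theorem 4.1.** *For finite $K$, validity is decidable. If $N$ is infinite, it is PSPACE-complete and every formula is equivalent to one of depth at most one.*

**Proof.** Fix $\varphi$, and let $Z_\varphi$ be the set of certificates among its atoms.

*Finitely many names.* There are then finitely many assignments. Having the same denotation for all $l$ and $k$ is therefore a decidable congruence of finite index on expressions. We can compute representatives by closing $K\cup N$ under concatenation until no new class appears.

Let $\Delta$ consist of $Z_\varphi$ and all bindings $\langle x,n,x^{|\varphi|}p\rangle$ with $p$ a representative. Relate a world $w$ to a set $u\subseteq\Delta$ if they have the same consistent assignments and the same intersection with $Z_\varphi$. Every world is related to some $u$, and every $u$ is related to itself. If $w$ is related to $u$ and $w'$ to $u'$, then $w\cup w'$ is related to $u\cup u'$. The relation is therefore a bisimulation, and $\varphi$ can be evaluated on the finitely many subsets of $\Delta$.

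For the rest of the proof, let $N$ be infinite.

*Profiles.* Let $F$ be the set of *facts* $(x,n,y)$, where $x,y\in K$ and $n$ occurs in $\varphi$. Let $l|F$ be the set of facts with $y\in l(x,n)$. We also regard each subset of $F$ as an assignment. Define

$$H(w)=\{l|F:l\text{ is consistent with }w\}=\{l_{w'}|F:w'\supseteq w\}.\tag{2}$$

For the second equality, given a consistent $l$, add to $w$ the bindings $\langle x,n,y\rangle$ for the facts in $l|F$. The family $H(w)$ contains $F$, is closed under intersection, and has least member $l_w|F$.

A *profile* is a pair $(H,Z)$ such that $H$ is an intersection-closed family of subsets of $F$ containing $F$, $Z\subseteq Z_\varphi$, and each member of $H$ is consistent with $Z$. Write $(H,Z)\sqsubseteq(H',Z')$ if $H'\subseteq H$ and $Z\subseteq Z'$. The map $\pi(w)=(H(w),w\cap Z_\varphi)$ from worlds to profiles is monotone.

We claim that if $\pi(w)\sqsubseteq(H,Z)$, then $\pi(w')=(H,Z)$ for some $w'\supseteq w$. For each key $y$, choose a distinct name $\tau_y$ not occurring in $w$ or $\varphi$. Add to $w$ the set $Z$ and all the bindings $\langle y,\tau_y,y\rangle$. For each Horn clause

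$$(x_1,n_1,y_1)\wedge\dots\wedge(x_h,n_h,y_h)\to(x,n,y)$$

with $h\ge0$ distinct premises that holds in every member of $H$, add also

$$\langle x,\ n,\ x_1n_1\tau_{y_1}\cdots x_hn_h\tau_{y_h}\,y\tau_y\rangle.$$

Call the result $w'$. Then $w'\cap Z_\varphi=Z$.

If $l$ is consistent with $w'$, then $l|F$ satisfies all these clauses. It therefore equals the intersection of the members of $H$ that contain it, and so lies in $H$.

Conversely, let $S\in H\subseteq H(w)$. Choose $l$ consistent with $w$ such that $l|F=S$. Reset $l(x,\tau_y)$ to $\{y\}$ if $x=y$, and to $\emptyset$ otherwise. The expression in the binding for a clause now denotes $\{y\}$ if all the premises are in $S$, and $\emptyset$ otherwise. So $l$ is consistent with $w'$. This proves the claim.

It follows that $\varphi$ can be evaluated on the finite order of profiles. Containments are read in $\bigcap H$ and certificates in $Z$. By (2), $S\in H(w)$ iff $w\models\Diamond\delta_S$, where $\delta_S$ lists which of the atoms $xn\mapsto y$, for $(x,n,y)\in F$, hold in $S$. So each profile is defined by a formula of depth one.

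To get an equivalent of $\varphi$ that works for all current principals at once, also list in $\delta_S$ the truth values of the atoms $n\mapsto y$. Suppose that $(w,k)$ and $(w',k')$ agree on $Z_\varphi$ and on all these enlarged formulas $\Diamond\delta$. Then they have the same profile $(H,Z)$, and every member of $H$ gives each name in $\varphi$ the same value at $k$ as at $k'$. Hence they agree on $\varphi$. Thus $\varphi$ is equivalent to a Boolean combination of formulas of depth at most one.

*Upper bound.* For $Y\subseteq\mathcal P(F)$, let $\overline Y$ be the closure of $Y\cup\{F\}$ under intersection. Fix the current principal. Suppose that $\psi$ is in negation normal form and holds at $(H,Z)$. We claim that there is $Y\subseteq H$, with at most one member for each occurrence of an atom in $\psi$, such that $\psi$ holds at every profile $(H',Z)$ with $Y\subseteq H'\subseteq H$.

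- For a literal, take $Y=\{\bigcap H\}$.
- For a conjunction, take the union of the two sets. For a disjunction, take the set for a true disjunct.
- For $\Box\chi$, take $Y=\emptyset$.
- For $\Diamond\chi$, choose a witness $(H_1,Z_1)$ and take its set $Y$ for $\chi$. Then $(\overline Y,Z_1)$ is a witness above each $(H',Z)$.

So modalities need only range over profiles $(\overline Y,Z)$ with $|Y|\le|\varphi|$. A set $S$ belongs to $\overline Y$ iff it is the intersection of the members of $Y\cup\{F\}$ that contain it. Consistency with $Z$ need only be checked for members of $Y$. Hence the order and the atoms can be tested in time polynomial in $|\varphi|+|K|$.

The formula $\varphi$ is valid iff $\Box\varphi$ holds at $\pi(\emptyset)=(\mathcal P(F),\emptyset)$ for each current principal. This can be decided in alternating polynomial time, which is PSPACE [CKS81].

*Lower bound.* Let $Q_1\xi_1\cdots Q_m\xi_m\,\theta$ be a closed quantified Boolean formula. Fix a key $k$. Using $2m$ distinct names, let $P_i$ be $kn_i\mapsto k$ and let $P_i'$ be $kn_i'\mapsto k$. Once true, these atoms stay true.

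Let $\mathit{Set}_j$ say that exactly one of $P_i,P_i'$ holds for each $i\le j$. Put $R_j=\{P_i,P_i':i>j\}$ and

$$\mathit{Step}_j=\mathit{Set}_j\wedge\bigwedge_{P\in R_j}\Diamond\Big(\mathit{Set}_j\wedge\neg P\wedge\bigwedge(R_j\setminus\{P\})\Big).$$

The empty world satisfies $\mathit{Step}_0$. Suppose that $w\models\mathit{Step}_j$ with $j<m$. For each $P\in R_j$, let $l^P$ be the least assignment of a witness for the corresponding diamond.

Let $P$ be either of $P_{j+1},P'_{j+1}$, and let $\bar P$ be the other. Obtain $w'$ from $w$ by adding the binding that makes $P$ true. Since $l^{\bar P}$ is consistent with $w'$, we have $w'\models\mathit{Set}_{j+1}$. For $P''\in R_{j+1}$, the assignment $l^{\bar P}\cap l^{P''}$ is consistent with $w'$ and satisfies the formula that $\mathit{Step}_{j+1}$ requires for $P''$. By (2), $w'\models\mathit{Step}_{j+1}$.

So the extensions of $w$ that satisfy $\mathit{Step}_{j+1}$ keep the first $j$ truth values and realize both choices for the next. Replace $\xi_i$ in $\theta$ by $P_i$. Replace $\exists\xi_j$ by $\Diamond(\mathit{Step}_j\wedge\cdots)$ and $\forall\xi_j$ by $\Box(\mathit{Step}_j\Rightarrow\cdots)$. If $\psi$ is the result, then $\mathit{Step}_0\Rightarrow\psi$ is valid iff the quantified Boolean formula is true. ∎

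From now on $K$ is infinite. We call $\langle x,a,y\rangle$ an *edge* and write it as $x\to y$.

**Proposition 5.2.** *$w\models\mathit{Meet}(i,j)$ iff $w\models\mathit{Free}$ and $V_i(w)\cap V_j(w)\ne\emptyset$.*

**Proof.** Suppose that $w\models\mathit{Free}$ and $r\in V_i(w)\cap V_j(w)$. Let $u=w\cup\{\langle k_B,a,Aa^r\rangle\}$. An assignment is consistent with the new binding iff it satisfies $B\mapsto Aa^r$.

Each formula under a diamond in $\mathit{Free}$ implies this containment. So do the formulas whose possibility puts $r$ in $V_i(w)$ and $V_j(w)$. By Lemma 3.1, $u$ satisfies $\mathit{Free}$, $\Diamond\mathit{Mode}_i$ and $\Diamond\mathit{Mode}_j$.

In an extension of $u$ satisfying $Aa\mapsto A$, we have $Aa^{h+1}\mapsto Aa^h$ for all $h$. Hence $Aa^r\mapsto Aa$, and so $B\mapsto Aa$. Thus $u\models\mathit{Link}$, and $w\models\mathit{Meet}(i,j)$.

Conversely, suppose that $u\supseteq w$ satisfies $\mathit{Free}\wedge\mathit{Link}\wedge\Diamond\mathit{Mode}_i\wedge\Diamond\mathit{Mode}_j$. Then $w\models\mathit{Free}$. Choose distinct keys $y,z$ fresh for $u$, and let

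$$\Gamma=\{k_A\to y,\ y\to y,\ y\to z\},\qquad v=u\cup\Gamma,\qquad O=K\setminus\{y,z\}.$$

We apply Lemma 3.3 to $u$ and $\Gamma$ twice.

First, let $\mathcal M$ consist of two extensions of $u$ witnessing $\mathit{Free}$, and put $T(y)=T(z)=\{A\}$. The hypotheses hold because $A$ is nonempty in these worlds and $Aa\succeq A$. A key $x\in O$ belonging to $[\![A]\!]_v$ would satisfy $A\succeq x$, and so would equal both $s_1$ and $s_2$. Therefore

$$[\![A]\!]_v\subseteq\{y,z\}\subseteq[\![Aa]\!]_v.$$

Since $u\models\mathit{Link}$, it follows that $z\in[\![B]\!]_v$.

Second, let $\mathcal M$ consist of an extension of $u$ satisfying $\mathit{Mode}_i$ and one satisfying $\mathit{Mode}_j$. Put

$$T(y)=\{Aa^r:r\ge0\},\qquad T(z)=\{Aa^r:r\ge1\}.$$

These expressions are nonempty in both worlds, and (1) holds for each edge with $q=pa$. Since $z\in[\![B]\!]_v$, the lemma gives a single $r\ge1$ such that $B\mapsto Aa^r$ holds in both worlds. Both extend $w$, so $r\in V_i(w)\cap V_j(w)$. ∎

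**Proposition 5.3.** *If $w\models\mathit{Ready}_i$ and $r\ge 1$, one can compute $w'\supseteq w$ with $V_i(w')=U_i(r)$, preserving $\mathit{Free}$ and, for $j\ne i$, both $V_j$ and $\mathit{Ready}_j$.*

**Proof.** Choose a finite set $Y$ of keys fresh for $w$, a function $\sigma:Y\to Y$, and keys $y_0,y_*\in Y$, as follows.

- If $0\le i\le m$, then $\sigma$ follows a path $y_0,\dots,y_{r+1}$ and fixes $y_{r+1}$. We take $y_*=y_r$.
- If $i=\mathsf L$, then $\sigma$ follows a path $y_0,\dots,y_r$ and fixes $y_r$. We take $y_*=y_r$.
- If $i=\mathsf D$, then $\sigma$ is a cycle of length $r$. We take $y_*=y_0$.

In each case, for $h\ge1$, we have $\sigma^h(y_0)=y_*$ iff $h\in U_i(r)$.

Take one more fresh key $z$. Let $\Gamma$ consist of the following edges:

- $f_i\to f_i$, $\ k_A\to y_0$ and $k_B\to y_*$;
- $k_A\to z$, $\ k_B\to z$, $\ k_C\to z$ and $z\to z$;
- $y\to\sigma(y)$, for each $y\in Y$;
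- $y\to t$, for each $y\in Y$ with $\sigma(y)\ne y_*$.

Let $v=w\cup\Gamma$. We claim that

$$l_v(x,a)=\{y:(x\to y)\in\Gamma\}\tag{3}$$

whenever $x$ is in $Y\cup\{z,k_A,k_B,k_C,t\}$ or is $f_j$ with $j\ne i$. For $x\in Y\cup\{z\}$ this follows from the minimality of $l_v$, since $x$ issues no other certificates.

For the remaining keys we use Lemma 3.3, with $O=K\setminus(Y\cup\{z\})$. Let $\mathcal M$ consist of two extensions of $w$ witnessing $\mathit{Ready}_i$. With $X$ ranging over $A,B,C$, put

$$T(y)=\{X:(k_X\to y)\in\Gamma\}\cup\{Xa^h:X\in\{A,B,C\},\ h\ge1\}$$

for $y\in Y\cup\{z\}$. By $\mathit{Probe}$, we have $Xa^h\succeq t$ for $h\ge1$. Each $X$ is a singleton in both worlds, so all these expressions are nonempty there.

Condition (1) holds for $f_i\to f_i$ by $\mathit{On}_i$. It holds for $k_X\to y$ with $q=X$. It holds for edges between fresh keys with $q=pa$, and for edges into $t$ with $q=t$. So the lemma applies.

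The expressions $ta$ and $f_ja$, for $j\ne i$, are empty throughout $\mathcal M$. They therefore contain no member of any $T(y)$, and so are empty in $v$.

Next suppose that $y\in[\![X]\!]_v$, so that $X\succeq q$ for some $q\in T(y)$. The expression $q$ is not a key, because $X$ denotes different singletons in the two worlds. It is not $X'a^h$ with $h\ge1$, because $X$ does not contain $t$. It is not one of the other two of $A,B,C$, because these denote other singletons. Hence $q=X$, and $(k_X\to y)\in\Gamma$. This proves (3).

By (3), in $v$ the expressions $A$, $B$ and $C$ denote $\{y_0,z\}$, $\{y_*,z\}$ and $\{z\}$. It follows that $v\models\mathit{Mode}_i$. For $E_{\mathsf L}$, note that $\sigma(y_*)=y_*$, so $y_*$ has no edge to $t$. For $E_{\mathsf D}$, note that $y_*=y_0$. Moreover, since $ta$ is empty, for $h\ge1$ we have

$$[\![Aa^h]\!]_v=\begin{cases}\{y_*,z\}&\text{if }h\in U_i(r),\\ \{\sigma^h(y_0),z,t\}&\text{otherwise.}\end{cases}\tag{4}$$

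Finally, we make all the edges conditional on $f_ia$ being nonempty:

$$w'=w\cup\{\langle x,a,f_ia\,y\rangle:(x\to y)\in\Gamma\}.$$

An assignment $l$ with $f_i\in l(f_i,a)$ is consistent with $w'$ iff it is consistent with $v$. So $w'\cup\{f_i\to f_i\}$ has least assignment $l_v$, and (4) gives $U_i(r)\subseteq V_i(w')$.

Conversely, let $u\supseteq w'$ satisfy $\mathit{Mode}_i$. Then $l_u$ is consistent with $v$, so $l_u\ge l_v$. For $h\ge 1$ outside $U_i(r)$, (4) gives $t\in[\![Aa^h]\!]_u$, whereas $t\notin[\![B]\!]_u$. This proves (a).

Every assignment in which $f_ia$ is empty is consistent with the added bindings. Both $\mathit{Off}$ and $\mathit{On}_j$, for $j\ne i$, imply that $f_ia$ is empty. Parts (b) and (c) now follow from Lemma 3.1 and the fact that contents cannot grow. ∎

**Proposition 5.4.** *If $w\models\mathit{Base}$, then $\mathit{One}_i$ holds in $w$ iff $V_i(w)$ is a singleton, and on singleton contents $\mathit{Leq}$ and $\mathit{Div}$ express $\le$ and divisibility.*

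**Proof.** We use Proposition 5.2 throughout. In particular, any one true $\mathit{Meet}$ formula implies $\mathit{Free}$. In a world satisfying $\mathit{Free}$, every $\mathit{Meet}$ formula says just that two contents intersect.

(a) The conjunct $\mathit{Meet}(i,i)$ says that $V_i(w)$ is nonempty. Suppose that an extension $u$ satisfies

$$\mathit{Meet}(i,0)\wedge\mathit{Meet}(i,\mathsf L)\wedge\neg\mathit{Meet}(0,\mathsf L).$$

Then $V_i(u)$ meets two disjoint sets, so $V_i(w)$ has at least two elements. Conversely, suppose that $r<r'$ are in $V_i(w)$. Writing $r$ to register $0$ and then $r'$ to register $\mathsf L$ produces such an extension.

(b) Suppose that $r\le r'$, and let $u\supseteq w$ satisfy $\mathit{Meet}(i,\mathsf L)\wedge\mathit{Meet}(j,j)$. Since contents only shrink, $r\in V_{\mathsf L}(u)$ and $V_j(u)=\{r'\}$. The set $V_{\mathsf L}(u)$ is upward closed, so $u\models\mathit{Meet}(j,\mathsf L)$. Thus $w\models\mathit{Leq}(i,j)$.

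Conversely, suppose that $w\models\mathit{Leq}(i,j)$, and write $r$ to register $\mathsf L$. The resulting world satisfies $\mathit{Meet}(i,\mathsf L)\wedge\mathit{Meet}(j,j)$, and hence $\mathit{Meet}(j,\mathsf L)$. So $r'\in U_{\mathsf L}(r)$, that is, $r\le r'$.

The argument for $\mathit{Div}$ is the same, with $\mathsf D$ in place of $\mathsf L$ and closure under multiples in place of upward closure. ∎

**Theorem 5.1.** *For infinite $K$, validity is many-one equivalent to true arithmetic. Hardness holds with one local name and without* cert.

**Proof.** Worlds are finite objects and can be coded by numbers. The truth of an atom at $(w,k)$ is decidable. Replacing each modality by a quantifier over codes of extensions turns "$\varphi$ is valid" into an arithmetical sentence, computable from $\varphi$.

For the other direction, by Robinson's theorem it suffices to consider a sentence

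$$Q_1\xi_1\cdots Q_m\xi_m\,\theta_m$$

about the positive integers, where $\theta_m$ is a Boolean combination of atoms $\xi_i\le\xi_j$ and $\xi_i\mid\xi_j$. Equality can be expressed using $\le$. Let $\theta_j(\xi_1,\dots,\xi_j)$ be the result of deleting the first $j$ quantifiers. For $0\le j\le m$, put

$$\mathit{Stage}_j=\mathit{Base}\wedge\bigwedge_{1\le i\le j}\mathit{One}_i\wedge\bigwedge_{j<i\le m}\mathit{Ready}_i.$$

By Proposition 5.4(a), a world $w$ satisfying $\mathit{Stage}_j$ *stores* a unique tuple $(r_1,\dots,r_j)$, in the sense that $V_i(w)=\{r_i\}$ for $1\le i\le j$.

If $j<m$, the tuples stored by the extensions of $w$ that satisfy $\mathit{Stage}_{j+1}$ are exactly the tuples $(r_1,\dots,r_j,r)$ with $r\ge1$. No others occur, because contents only shrink. All of these occur, because we can write $r$ to register $j+1$. The resulting world satisfies $\mathit{Stage}_{j+1}$ by Propositions 5.3 and 5.4(a).

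Obtain $\theta_m^*$ from $\theta_m$ by replacing its atoms with the corresponding $\mathit{Leq}$ and $\mathit{Div}$ formulas. For $j<m$, let

$$\theta_j^*=\begin{cases}\Diamond(\mathit{Stage}_{j+1}\wedge\theta_{j+1}^*)&\text{if }Q_{j+1}\text{ is }\exists,\\ \Box(\mathit{Stage}_{j+1}\Rightarrow\theta_{j+1}^*)&\text{if }Q_{j+1}\text{ is }\forall.\end{cases}$$

Whenever $w$ satisfies $\mathit{Stage}_j$ and stores $(r_1,\dots,r_j)$, we have

$$w\models\theta_j^*\quad\text{iff}\quad\theta_j(r_1,\dots,r_j)\text{ is true}.\tag{5}$$

This follows by downward induction on $j$. Proposition 5.4(b) gives the case $j=m$, and the description of the stored tuples gives the inductive step.

The empty world satisfies $\mathit{Stage}_0$. The diamonds in $\mathit{Free}$ are witnessed by the worlds $\{k_A\to s_b,\ k_B\to s_b,\ s_b\to s_b\}$. Those in $\mathit{Ready}_i$ are witnessed by the edges

$$f_i\to f_i,\quad k_A\to s_{1+b},\quad k_B\to s_{2+b},\quad k_C\to s_{3+b},$$

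together with $s_h\to s_h$ and $s_h\to t$ for $1\le h\le4$.

By (5), the formula $\mathit{Stage}_0\Rightarrow\theta_0^*$ is therefore valid iff $\theta_0$ is true. It mentions only the local name $a$ and does not use *cert*. True arithmetic is not recursively enumerable, so neither is the set of valid formulas. ∎

**Corollary 5.5.** *For infinite $K$, (a) every arithmetical set reduces to the truth of a fixed formula in a given world, and (b) the hierarchy by depth is strict.*

**Proof.** (a) By Robinson's theorem, $S$ is defined by a formula $\theta_1(\xi_1)$ of the form used above. Let $w_r$ be the result of writing $r$ to register $1$ in the empty world. Then $w_r$ satisfies $\mathit{Stage}_1$ and stores $r$. By (5), we may take $\varphi=\theta_1^*$.

(b) Suppose that every formula of depth $d+1$ is equivalent to one of depth at most $d$. Replacing subformulas repeatedly shows that the same is true of every formula. For a fixed current principal, a formula of depth at most $d$ defines a $\Delta^0_{d+1}$ set of worlds. By (a), every arithmetical set would then be $\Delta^0_{d+1}$. This contradicts the strictness of the arithmetical hierarchy. ∎
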